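# The Price of Discretization in Adversarially Robust Margin Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsilivis et al. (2024) proved that steepest *flow* in the $\ell_r$ norm maximizes the robust margin of a linear model trained against $\ell_p$ perturbations. We determine, for all $p,r\in[1,\infty]$, when this remains true for steepest *descent*. There is a sharp threshold, equal to $1$, $1/2$ or $0$, on the ratio between the perturbation radius and the $\ell_p$ margin of the data. Below the threshold, the last iterate approaches the maximum robust margin at rate $\tilde O(1/\sqrt T)$ for every choice of subgradients, unless the iterates converge to the origin. That exception cannot occur if $p\in\{1,\infty\}$ or $r=2$. At or above the threshold, two points in $\mathbb R^3$ make the algorithm fail however small its steps are. Against $\ell_\infty$ perturbations, for example, sign descent succeeds at every radius below the margin, while coordinate descent is guaranteed to succeed only below half of it. Replacing the exact attack by one projected gradient step removes the thresholds for every norm.

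## 1 Introduction

A classifier is adversarially robust if small changes to its input do not change its prediction. Such classifiers are usually trained by robust empirical risk minimization (robust ERM), which alternates between attacking the training points and updating the model on the attacked points (Madry et al., 2018). For a linear model, the exponential loss and $\ell_p$ perturbations of radius $\epsilon$, the objective is

$$
\tilde L(w)=\sum_{i=1}^m\max_{\|x_i'-x_i\|_p\le\epsilon}e^{-y_i\langle w,x_i'\rangle}=\sum_{i=1}^m e^{-y_i\langle w,x_i\rangle+\epsilon\|w\|_{p^\star}}. \tag{1}
$$

On robustly separable data, many directions drive this loss to zero, and the optimizer decides among them. Tsilivis et al. (2024) showed that the decision matters for robust generalization. Their main theorem (Theorem 4.3) identifies it in continuous time: steepest flow in the $\ell_r$ norm maximizes the $\ell_r$-normalized robust margin, for all $p$ and $r$.

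Training, however, proceeds in steps, and (1) is not differentiable. Tsilivis et al. regard this as a technical matter without consequences for the limit. Yet the iterates typically approach the kinks of the loss, since sparse vectors lie on the kinks of $\|\cdot\|_1$. Near a kink the attack can jump at every iteration, however small the step. Does the algorithm still have the implicit bias of its flow?

**Our contributions.** Let $\epsilon^\star$ be the $\ell_p$ margin of the data, and define $\theta(p,r)$ by Table 1.

| | $r=1$ (coordinate descent) | $1<r<\infty$, $r\neq2$ | $r=2$ (gradient descent) | $r=\infty$ (sign descent) |
|---|:-:|:-:|:-:|:-:|
| $p=\infty$ | $1/2$ | $1$ | $1$ | $1$ |
| $1<p<\infty$ | $1^\dagger$ | $1^\dagger$ | $1$ | $1^\dagger$ |
| $p=1$ | $0$ | $0$ | $1$ | $1/2$ |

*Table 1: The threshold $\theta(p,r)$. Steepest descent maximizes the robust margin on all datasets if and only if $\epsilon/\epsilon^\star<\theta(p,r)$. In the entries marked $\dagger$, runs converging to the origin are excluded. An explicit warm start with small steps rules these out.*

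In Section 3, we prove convergence in discrete time whenever $\epsilon<\theta(p,r)\epsilon^\star$, for arbitrary subgradients and tie-breaking, and we show that no entry of the table can be raised (Theorem 3.3). The result is quantitative and applies to the last iterate. Its $O(\log T/\sqrt T)$ rate matches the standard guarantee for steepest descent without perturbations. The main tool is a sequence of implicit (proximal) steps that stays within one step size of the algorithm in every coordinate, for arbitrarily long.

In Section 4, we describe the failures. When $\theta=1/2$, the algorithm can stall at a finite point. For coordinate descent this happens even from $w_0=0$. When $\theta=0$, the loss can tend to zero along a direction of suboptimal margin. We then show that a weaker attack restores the exact maximum robust margin, for any norm and any symmetric compact convex perturbation set (Theorem 4.2).

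**Notation.** We write $p^\star$ for the exponent dual to $p$, and set $q=p^\star$ and $z_i=y_ix_i\in\mathbb R^d$. The $j$-th entry of $w$ is $w[j]$, the standard basis vectors are $e_j$, and $\partial f$ is the subdifferential of a convex function $f$.

## 2 Related work

Without perturbations, Gunasekar et al. (2018) proved that steepest descent maximizes the margin in its own norm. Rates of order $\tilde O(1/\sqrt T)$ appear in Telgarsky (2013), Nacson et al. (2019) and Fan et al. (2025), and all rely on smoothness of the loss. Tsilivis et al. (2025) and Gronich and Vardi (2026) study the corresponding bias in homogeneous networks.

For robust ERM, the discrete-time implicit bias results we know of concern $r=2$. Gradient descent was analyzed by Charles et al. (2019) and Li et al. (2020). Wang et al. (2023) obtain an $O(\log m/T)$ margin rate for normalized gradient descent when $1<p\le2$, and also study accelerated methods. Feng and Paudice (2026) allow any constant learning rate for the logistic loss with $p=\infty$, with a tight directional rate. Within their settings, these results give faster rates or allow larger steps than ours. Our contribution lies in the other three columns of Table 1, where the closest result is the flow theorem of Tsilivis et al. (2024).

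Non-Euclidean subgradient methods can fail on general convex functions. Karimireddy et al. (2019) showed this for sign descent, and Parshakova et al. (2026) and Lai et al. (2026) for Muon. Those works recover convergence by changing the optimizer, through error feedback or increasing momentum. We identify when the unmodified optimizer succeeds on (1). Our example for $(p,r)=(1,\infty)$ borrows the conserved quantity of Karimireddy et al. We also use the Moreau envelope as a potential, following Davis and Drusvyatskiy (2019), and the smoothing technique of Nesterov (2005).

## 3 Implicit Bias of Steepest Descent in Robust ERM

We first define the algorithm and then state when it maximizes the robust margin.

### 3.1 From Steepest Flow to Steepest Descent

**Definition 3.1.** The *$\ell_p$ margin* of the data, the *robust margin* of $w\neq0$, and the *maximum robust margin* are

$$
\epsilon^\star=\max_{w\ne0}\min_i\frac{\langle w,z_i\rangle}{\|w\|_q},\qquad
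\mu(w)=\frac{\min_i\langle w,z_i\rangle-\epsilon\|w\|_q}{\|w\|_r},\qquad
\gamma=\max_{w\neq0}\mu(w).
$$

We set $\mu(0)=0$. Throughout, $0<\epsilon<\epsilon^\star$, so that $\gamma>0$. In this notation, the theorem of Tsilivis et al. says that $\mu(w_t)\to\gamma$ along steepest flow.

**Definition 3.2.** A *run* of steepest descent with step sizes $\eta_t>0$ is any sequence satisfying

$$
w_{t+1}=w_t+\eta_tv_t,\qquad v_t\in\arg\max_{\|v\|_r\le1}\langle v,g_t\rangle,\qquad g_t\in-\partial\log\tilde L(w_t). \tag{2}
$$

The run *collapses* if $w_t\to0$.

Attacking each training point optimally and differentiating the loss at the attacked points gives $-\tilde L(w_t)g_t$ for such a $g_t$. Thus (2) covers robust ERM with any exact attack. The step sizes may depend on the iterates. In particular, unnormalized steepest descent with learning rate $\lambda$ is the case $\eta_t=\lambda\tilde L(w_t)\|g_t\|_{r^\star}$.

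Let

$$
S_T=\sum_{t<T}\eta_t,\qquad \bar\eta_t=\sup_{k\ge t}\eta_k,\qquad V_T=\sum_{t<T}\eta_t\bar\eta_t .
$$

We call a schedule *vanishing* if $\eta_t\to0$ and $S_T\to\infty$. Such schedules satisfy $V_T=o(S_T)$. For nonincreasing steps, $V_T=\sum_{t<T}\eta_t^2$.

### 3.2 A Sharp Threshold for Margin Maximization

**Theorem 3.3.** *Let $p,r\in[1,\infty]$.*

*(a) Suppose $\epsilon<\theta(p,r)\epsilon^\star$. Consider any run with a vanishing schedule, from any initialization. If $1<p<\infty$ and $r\ne2$, assume that it does not collapse. Then there are $C,\kappa>0$ such that, for all large $T$,*

$$
\tilde L(w_T)\le e^{-\kappa S_T}\qquad\text{and}\qquad \gamma-\mu(w_T)\le C\,\frac{1+V_T}{S_T}\longrightarrow0. \tag{3}
$$

*(b) Let $\tau\in(0,1)$ satisfy $\tau\ge\theta(p,r)$. There are a dataset of at most two points in $\mathbb R^3$, an initialization, and a rule selecting $g_t,v_t$ from $w_t$, with the following property. For $\epsilon=\tau\epsilon^\star$ and all step sizes $\eta_t\in(0,1]$ with $S_T\to\infty$,*

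$$
\sup_t\tilde L(w_t)\le\tfrac12\qquad\text{and}\qquad\limsup_{T\to\infty}\mu(w_T)<\gamma .
$$

In part (b), every iterate classifies the data robustly, and the run does not collapse because $\tilde L(0)=m\ge1$. Part (a) is proved in Appendix A and part (b) in Appendix B.

The difficulty in (a) is that a step across a kink can increase $\log\tilde L$ by an amount of order $\eta_t$, and such steps recur indefinitely. The usual descent lemma, with an error of order $\eta_t^2$, is therefore false. For $p>1$, we construct a second sequence whose attack is evaluated at the *end* of each step. This sequence does satisfy a descent inequality. Once the normalizing constants are frozen, both recursions split over coordinates, and convexity on the line prevents their distance from accumulating. For $p=1$ the coordinates do not split, and the two convergent cases need their own potentials.

Below the threshold we obtain the following rates.

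**Corollary 3.4.** *Let $\epsilon<\theta(p,r)\epsilon^\star$ and fix $w_0$. If $1<p<\infty$ and $r\ne2$, assume $\tilde L(w_0)<m$. There are $c,C>0$, depending only on the data, $p,r,\epsilon$ and $w_0$, such that every run from $w_0$ satisfies:*

1. *If $\eta_t=c/\sqrt{t+1}$, then $\gamma-\mu(w_T)=O(\log T/\sqrt T)$.*
2. *If $\eta_t=\eta\le c$, then $\gamma-\mu(w_T)\le C\big(\eta+\frac1{\eta T}\big)$ for all $T\ge1$. Choosing $\eta=c/\sqrt T$ gives $O(1/\sqrt T)$.*
3. *Unnormalized steepest descent with a constant learning rate $\lambda\le c$ has $\tilde L(w_T)\to0$ and $\gamma-\mu(w_T)=O(1/\log T)$.*

**Remark 3.5.** The assumption about collapse cannot simply be dropped. Take $1<p<\infty$, $r=1$, $\epsilon=3$, and the single point $z=(1,\dots,1)\in\mathbb R^d$. Then $\epsilon/\epsilon^\star=3d^{-1/p}$ is as small as we like. At $w=xe_1$ with $x\ne0$, we have $g=z-3\,\mathrm{sign}(x)e_1$, so coordinate descent updates the first coordinate. If it also does so at the origin, then $|x_{t+1}|=\big||x_t|-\eta_t\big|$. This tends to zero under every vanishing schedule.

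The warm start in Corollary 3.4 is explicit. Let $\bar z=\frac1m\sum_iz_i$, and choose $u$ with $\|u\|_q=1$ and $\langle u,\bar z\rangle=\|\bar z\|_p$. The derivative of $\log\tilde L$ at the origin along $u$ is $\epsilon-\|\bar z\|_p\le\epsilon-\epsilon^\star<0$. So any small positive multiple of $u$ has loss below $m$.

## 4 The Price of Discretization

Theorem 3.3(b) is consistent with the flow theorem. On a kink, the flow follows the steepest direction of one subgradient, which is an average of the gradients on either side. The algorithm oscillates across the kink and follows an average of their steepest directions. For $r\neq2$, the resulting motions can differ. We describe two ways in which they do, and then a remedy.

### 4.1 Price of Discretization from Stalling

Consider coordinate descent against $\ell_\infty$ perturbations, the pairing that Tsilivis et al. recommend for sparse problems. A feature with no signal and a nonzero weight has a gradient entry of size $\epsilon$. The best useful entry may have size only $\epsilon^\star-\epsilon$. When $\epsilon>\epsilon^\star/2$, the algorithm can therefore spend all its steps moving a useless weight back and forth across zero.

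Stalling is the only failure of this pairing, and it occurs under the usual implementation choices.

**Proposition 4.1.** *Let $(p,r)=(\infty,1)$.*

*(a) For any $\epsilon<\epsilon^\star$, a run with a vanishing schedule either converges to a point of $\mathbb R^d$, or satisfies $\tilde L(w_T)\to0$ and $\mu(w_T)\to\gamma$.*

*(b) Let $\epsilon\in(\frac12,1)$, $z_1=(1,\epsilon,0)$ and $z_2=(2,\epsilon,4)$, so that $\epsilon^\star=1$. Start from $w_0=0$, use $\mathrm{sign}(0)=0$ in the attack, and update one coordinate per step. Suppose that $\eta_t\in(0,1]$, that $S_T\to\infty$, and that no sum $\sum_{t\in I}\pm\eta_t$ over a nonempty finite set $I$ is zero. Then*

$$
\inf_t\tilde L(w_t)\ge\Big(\frac{2\epsilon-1}{5e}\Big)^{1-\epsilon}\qquad\text{and}\qquad\limsup_{T\to\infty}\mu(w_T)<\gamma .
$$

The proof is in Appendix B.2. The schedule $\eta_t=\eta/(t+e)$ meets these conditions for every $\eta\in(0,1]$, since $e$ is transcendental. Tsilivis et al. (2024, Appendix D) report trouble running coordinate descent at large $\epsilon$. The proposition offers a possible explanation, although we have not tested it on their experiments.

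### 4.2 Price of Discretization from a Different Bias

Let $p=1$, $1<r<\infty$ and $\phi(x)=\mathrm{sign}(x)|x|^{r^\star-1}$. On the single point $z=(1,1,b)$ with $b>0$ small, the attack switches between the first two features. Appendix B.1 shows that the iterates diverge along $(\nu,\nu,\phi(b))$, where

$$
\nu=\frac{\phi(1)+\phi(1-\epsilon)}2 .
$$

Maximizing the margin would require $\nu=\phi(1-\epsilon/2)$, and the two values agree only for $r=2$. The algorithm thus minimizes the loss while selecting a different classifier from its flow, and the difference does not shrink with the step size.

### 4.3 Avoiding the Price with a Weaker Attack

These failures come from an attack that changes abruptly with $w$. Let $\|\cdot\|$ now be any norm, and let the perturbation set $U=-U$ be compact and convex. Define $\tilde L$, $\mu$ and $\gamma$ with $\max_{\xi\in U}\langle\xi,w\rangle$ in place of $\epsilon\|w\|_q$, and with $\|\cdot\|$ in place of $\|\cdot\|_r$.

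Fix $\alpha>0$. At step $t$, use the points

$$
x_i'=x_i+\Pi_U(-\alpha y_iw_t), \tag{4}
$$

where $\Pi_U$ is the Euclidean projection onto $U$. This is one projected gradient step on $y_i\langle w_t,\cdot\rangle$. For $\ell_\infty$ perturbations, it replaces the sign of the weights by clipping.

**Theorem 4.2.** *Assume $\gamma>0$. From any $w_0$, run normalized steepest descent in $\|\cdot\|$ on the exponential loss of the points (4). Let*

$$
G=\max_{i,\,\xi\in U}\|z_i+\xi\|_\star,\qquad R_U=\max_{\xi\in U}\|\xi\|_2,\qquad R_0=\max_{\|v\|\le1}\|v\|_2,
$$

*where $\|\cdot\|_\star$ is the dual norm. Then*

$$
\gamma-\mu(w_T)\le\frac1{S_T}\Big(\gamma\|w_0\|+\log\tilde L(w_0)+\frac{R_U^2}{2\alpha}+\frac{G^2+\alpha R_0^2}2\sum_{t<T}\eta_t^2\Big)
$$

*whenever the right-hand side is less than $\gamma$. In particular, $\mu(w_T)\to\gamma$ under every vanishing schedule.*

The margin here is still measured against the exact attack, and $\alpha$ stays fixed. Smoothing changes the log-loss by a bounded amount, which disappears after division by $\|w_T\|$. The proof, in Appendix C, applies the argument of Nacson et al. (2019) to a smoothed loss.

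## 5 Conclusion

We determined, for every pair of $\ell_p$ perturbation and $\ell_r$ optimizer, the relative radii at which steepest descent is guaranteed to inherit the implicit bias of its flow. We also gave last-iterate rates throughout that range. Our constants depend on the data and the dimension, and we do not claim that the rates are optimal. It remains open to describe exactly which runs collapse when $1<p<\infty$, and to find the corresponding thresholds for momentum methods and homogeneous networks.

## Appendix A: Margin Maximization below the Threshold

### A.1 Preliminaries

Define

$$
h(w)=-\log\sum_ie^{-\langle w,z_i\rangle},\qquad H=-\log\tilde L=h-\epsilon\|\cdot\|_q,\qquad D(w)=\gamma\|w\|_r-H(w).
$$

Both $h$ and $H$ are concave, and $H(0)=-\log m$. Write $a=\nabla h$ and $a_k=a(w_k)$. Then $g_k=a_k-\epsilon\sigma_k$ for some $\sigma_k\in\partial\|w_k\|_q$. Let

$$
Z=\mathrm{conv}\{z_1,\dots,z_m\},\qquad K=Z+\{\xi:\|\xi\|_p\le\epsilon\},\qquad G=\max_{g\in K}\|g\|_{r^\star},
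$$

and let $w^\star$ maximize $\mu$ with $\|w^\star\|_r=1$. The following facts are standard. Part (ii) is the duality lemma of Tsilivis et al. (2024).

**Lemma A.1.**

*(i) We have $a(w)\in Z$, and all supergradients of $H$ lie in $K$. Hence $h$ and $H$ are $G$-Lipschitz in $\|\cdot\|_r$.*

*(ii) For $g\in K$, $\|g\|_{r^\star}\ge\langle g,w^\star\rangle\ge\gamma$. For $z\in Z$, $\|z\|_p\ge\epsilon^\star$.*

*(iii) $\|a(w)-a(w')\|_{r^\star}\le G^2\|w-w'\|_r$. Hence $h(w_{k+1})\ge h(w_k)+\eta_k\langle a_k,v_k\rangle-G^2\eta_k^2/2$.*

*(iv) $D\ge0$, and $\gamma-\mu(w)\le D(w)/\|w\|_r$ for $w\ne0$.*

*Proof.* The vector $a(w)$ is the mean of the $z_i$ under weights proportional to $e^{-\langle w,z_i\rangle}$, and $-\nabla^2h(w)$ is their covariance. Since $\|z_i\|_{r^\star}\le G$, this gives (i) and (iii). Next,

$$
\min_{g\in K}\langle g,w\rangle=\mu(w)\|w\|_r\ge H(w).
$$

This gives (iv) and, at $w=w^\star$, the first claim of (ii). For the second claim, pair $z$ with a vector attaining $\epsilon^\star$. ∎

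A *$\delta$-window* is a pair of times $s\le t$ such that $\eta_k\le\delta$ for $s\le k<t$. When $1<p<\infty$ and $r\ne2$, we fix $\rho>0$ and also require $\|w_k\|_r\ge\rho$ for those $k$. In Sections A.1–A.4, constants depend only on the data, $p$, $r$, $\epsilon$ and $\rho$. Our goal is the following estimate.

**Proposition A.2.** *Let $\epsilon<\theta(p,r)\epsilon^\star$. There are $\delta_0\in(0,1]$, constants $\kappa,C>0$, and a function $E$ with $|E-D|\le C$, such that every $\delta$-window with $\delta\le\delta_0$ satisfies*

$$
E(w_t)\le E(w_s)+C\delta(1+S_t-S_s), \tag{5}
$$

$$
\|w_t-w_s\|_r\ge\kappa(S_t-S_s)-C. \tag{6}
$$

We start with two situations in which each individual step makes progress.

**Lemma A.3.**

*(i) Let $1<p<\infty$. For every $\rho>0$ there is $\delta(\rho)>0$ such that $\|w_k\|_r\ge\rho$ and $\eta_k\le\delta(\rho)$ imply $H(w_{k+1})\ge H(w_k)+\gamma\eta_k/2$.*

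*(ii) Let $r=q$ and $\epsilon<\epsilon^\star/2$. Then $\langle a_k,v_k\rangle\ge\epsilon^\star-2\epsilon>0$. If $\eta_k\le(\epsilon^\star-2\epsilon)/G^2$, then $h(w_{k+1})\ge h(w_k)+(\epsilon^\star-2\epsilon)\eta_k/2$.*

*Proof.* (i) Away from the origin, $\nabla\|\cdot\|_q$ is continuous and homogeneous of degree zero. It is therefore uniformly continuous on $\{\|w\|_r\ge\rho/2\}$, and by Lemma A.1(iii) so is $\nabla H$. For $\delta(\rho)\le\rho/2$ small enough, $\nabla H$ stays within $\gamma/2$ of $g_k$ in $\|\cdot\|_{r^\star}$ along the step. The claim follows from $\langle g_k,v_k\rangle=\|g_k\|_{r^\star}\ge\gamma$.

(ii) We have $\langle a_k,v_k\rangle=\|g_k\|_p+\epsilon\langle\sigma_k,v_k\rangle\ge\|a_k\|_p-2\epsilon$. Now apply Lemma A.1(ii) and (iii). ∎

### A.2 Tracking the Algorithm by Implicit Steps

The next lemma carries most of the proof. It holds for every $\epsilon<\epsilon^\star$.

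**Lemma A.4.** *Let $p>1$ and $r\neq2$. There are $\delta_0,C,\kappa>0$ such that every $\delta$-window with $\delta\le\delta_0$ satisfies*

$$
H(w_t)-H(w_s)\ge(\gamma-C\delta)\|w_t-w_s\|_r-C\delta. \tag{7}
$$

*If $r>1$, it also satisfies*

$$
H(w_t)-H(w_s)\ge\kappa(S_t-S_s)-C\delta. \tag{8}
$$

*Proof.* **Step 1: the update, one coordinate at a time.** For $r<\infty$, let $\omega(x)=|x|^r/r$. For $r=\infty$, let $\omega$ equal $0$ on $[-1,1]$ and $+\infty$ elsewhere. At step $k$, put $\Gamma=\|g_k\|_{r^\star}\in[\gamma,G]$ and define closed convex functions on $\mathbb R$ by

$$
A(x)=\eta_k\Gamma\,\omega(x/\eta_k),\qquad B(x)=\frac{\epsilon|x|^q}{q\|w_k\|_q^{q-1}}.
$$

For $q=1$, this means $B(x)=\epsilon|x|$. The equality conditions in Hölder's inequality give, for every $j$,

$$
g_k[j]\in\partial A(\eta_kv_k[j]),\qquad \epsilon\sigma_k[j]\in\partial B(w_k[j]). \tag{9}
$$

**Step 2: the implicit sequence.** Set $u_s=w_s$. Given $u_k$, consider the two functions

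$$
x\mapsto A(x-u_k[j])-g_k[j]\,x,\qquad x\mapsto B(x)-\epsilon\sigma_k[j]\,x .
$$

By (9), they are minimized at $u_k[j]+\eta_kv_k[j]$ and at $w_k[j]$, respectively. Projecting $x$ onto the closed interval between these two points increases neither function. Their sum,

$$
A(x-u_k[j])+B(x)-a_k[j]\,x, \tag{10}
$$

therefore has a global minimizer in that interval. Let $u_{k+1}[j]$ be such a minimizer.

Subtracting $w_{k+1}[j]$, we see that $u_{k+1}[j]-w_{k+1}[j]$ lies between $u_k[j]-w_k[j]$ and $-\eta_kv_k[j]$. By induction,

$$
\|u_k-w_k\|_\infty\le\delta\qquad\text{for }s\le k\le t. \tag{11}
$$

In particular, $\|u_{k+1}-w_k\|_\infty\le2\delta$.

**Step 3: each implicit step is nearly steepest.** Let $\tilde v=(u_{k+1}-u_k)/\eta_k$. Since $B$ is finite everywhere, the sum rule applies to (10). It gives $a_k=\tilde g+\epsilon\tilde\sigma$, where

$$
\tilde g[j]\in\Gamma\,\partial\omega(\tilde v[j]),\qquad \epsilon\tilde\sigma[j]\in\partial B(u_{k+1}[j]). \tag{12}
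$$

The second inclusion says that $\tilde\sigma=\chi\sigma'$ for some $\sigma'\in\partial\|u_{k+1}\|_q$. Here $\chi=1$ if $q=1$, and otherwise $\chi=(\|u_{k+1}\|_q/\|w_k\|_q)^{q-1}$. In the latter case $\|w_k\|_r\ge\rho$, so $|\chi-1|=O(\delta)$ for $\delta_0$ small enough.

The vector $g'=a(u_{k+1})-\epsilon\sigma'$ is a supergradient of $H$ at $u_{k+1}$. By Lemma A.1(iii) and the bound on $\chi$, there is a constant $C_0$ with

$$
\|g'-\tilde g\|_{r^\star}\le C_0\delta .
$$

Take $\delta_0\le\gamma/(4C_0)$. Lemma A.1(ii) then gives $\|\tilde g\|_{r^\star}\ge\gamma-C_0\delta\ge\gamma/2$.

The first inclusion in (12) implies $\langle\tilde g,\tilde v\rangle=\|\tilde g\|_{r^\star}\|\tilde v\|_r$, as we check in each case:

- If $r=1$, then $\langle\tilde g,\tilde v\rangle=\Gamma\|\tilde v\|_1$, and $\|\tilde g\|_\infty=\Gamma$ unless $\tilde v=0$.
- If $1<r<\infty$, then $\langle\tilde g,\tilde v\rangle=\Gamma\|\tilde v\|_r^r$ and $\|\tilde g\|_{r^\star}=\Gamma\|\tilde v\|_r^{r-1}$.
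- If $r=\infty$, then $\langle\tilde g,\tilde v\rangle=\|\tilde g\|_1$, and $\|\tilde v\|_\infty=1$ because $\tilde g\ne0$.

Concavity of $H$ now yields

$$
H(u_{k+1})-H(u_k)\ge\langle g',u_{k+1}-u_k\rangle\ge(\gamma-2C_0\delta)\|u_{k+1}-u_k\|_r. \tag{13}
$$

**Step 4: summing.** Let $\Lambda=\sum_{k=s}^{t-1}\|u_{k+1}-u_k\|_r$. By (11), (13) and Lemma A.1(i),

$$
H(w_t)-H(w_s)\ge(\gamma-2C_0\delta)\Lambda-Gd\delta .
$$

Since $\Lambda\ge\|w_t-w_s\|_r-d\delta$, we obtain (7).

If $r>1$, the cases in Step 3 also give $\|\tilde v\|_r\ge\kappa_0$, where $\kappa_0=(\gamma/(2G))^{1/(r-1)}$ for $r<\infty$ and $\kappa_0=1$ for $r=\infty$. Hence $\Lambda\ge\kappa_0(S_t-S_s)$, which proves (8) with $\kappa=\gamma\kappa_0/2$. ∎

### A.3 Gradient Descent

**Lemma A.5.** *Proposition A.2 holds for $r=2$ and every $p$.*

*Proof.* Let $\beta_k=\eta_k/\|g_k\|_2$, so that $w_{k+1}=w_k+\beta_kg_k$. By Lemma A.1(ii), $\langle w^\star,w_{k+1}-w_k\rangle\ge\gamma\eta_k/G$. This gives (6).

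For (5), consider the Moreau envelope

$$
\hat H(w)=\max_x\big\{H(x)-\tfrac12\|x-w\|_2^2\big\}.
$$

It satisfies $H\le\hat H\le H+G^2/2$ and has a $1$-Lipschitz gradient. If $\hat w$ is the maximizer at $w=w_k$, then $\hat g=\hat w-w_k$ is both $\nabla\hat H(w_k)$ and a supergradient of $H$ at $\hat w$. Concavity gives $\langle g_k-\hat g,w_k-\hat w\rangle\le0$, that is, $\langle g_k,\hat g\rangle\ge\|\hat g\|_2^2\ge\gamma^2$. Therefore

$$
\hat H(w_{k+1})\ge\hat H(w_k)+\beta_k\gamma^2-\eta_k^2/2. \tag{14}
$$

Put $\hat D=\gamma\|\cdot\|_2-\hat H\le D$, $c=2G+\log m$ and $E=\max\{\hat D,c\}$. Then $|E-D|\le c+G^2/2$.

Suppose $\hat D(w_k)\ge c$. Since $D(w)\le2G\|w\|_2+\log m$, we have $\|w_k\|_2\ge1$. By concavity,

$$
\langle g_k,w_k\rangle\le H(w_k)-H(0)=\gamma\|w_k\|_2-D(w_k)+\log m\le\gamma\|w_k\|_2 .
$$

Consequently,

$$
\|w_{k+1}\|_2\le\|w_k\|_2+\frac{2\beta_k\langle g_k,w_k\rangle+\eta_k^2}{2\|w_k\|_2}\le\|w_k\|_2+\beta_k\gamma+\frac{\eta_k^2}2 .
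$$

Together with (14), this gives $\hat D(w_{k+1})\le\hat D(w_k)+(1+\gamma)\eta_k^2/2$.

If instead $\hat D(w_k)<c$, then $\hat D(w_{k+1})\le c+2G\delta$, because $\hat D$ is $2G$-Lipschitz. Sum these bounds from the last time in $[s,t]$ at which $\hat D<c$, or from $s$ if there is none. We obtain

$$
E(w_t)\le E(w_s)+2G\delta+\tfrac{1+\gamma}2\,\delta(S_t-S_s).\qquad∎
$$

### A.4 Sign Descent under $\ell_1$ Perturbations

**Lemma A.6.** *Let $(p,r)=(1,\infty)$ and $\epsilon<\epsilon^\star/2$. Every $\delta$-window satisfies*

$$
D(w_t)\le D(w_s)+2\epsilon^\star\delta+5G^2\delta(S_t-S_s).
$$

*Proof.* Here $\gamma=\epsilon^\star-\epsilon$, so $D(w)=\epsilon^\star\|w\|_\infty-h(w)$. Let $M_k=\|w_k\|_\infty$ and $b_k=\epsilon^\star a_k/\|a_k\|_1$. Since $\|a_k\|_1\ge\epsilon^\star$,

$$
\|b_{k+1}-b_k\|_1\le2\|a_{k+1}-a_k\|_1\le2G^2\eta_k. \tag{15}
$$

Define the potential

$$
P(b,w)=\sum_j|b[j]|\,\min\big\{\|w\|_\infty-\mathrm{sign}(b[j])\,w[j],\ 2\delta\big\}.
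$$

For fixed $w$, its $j$-th term is linear in $b[j]$ on each half-line and lies in $[0,2\delta|b[j]|]$. Thus $P$ is $2\delta$-Lipschitz in $b$ for the $\ell_1$ norm, and $0\le P(b_k,\cdot)\le2\epsilon^\star\delta$.

Fix $k$ and $j$ with $b_k[j]\ne0$, and let $\xi=\mathrm{sign}(b_k[j])$. Consider the nonnegative slacks

$$
y=M_k-\xi w_k[j],\qquad y'=M_{k+1}-\xi w_{k+1}[j].
$$

Every subgradient of the $\ell_\infty$ norm satisfies $\sigma_k[j]w_k[j]=|\sigma_k[j]|M_k$. If $y>0$, this forces $\xi\sigma_k[j]\le0$. Then $\xi g_k[j]>0$, so $v_k[j]=\xi$, and $y'\le y$ because $M_{k+1}\le M_k+\eta_k$. If $y=0$, then $y'\le2\delta$. In both cases,

$$
y'-y\le\min\{y',2\delta\}-\min\{y,2\delta\}.
$$

Multiplying by $|b_k[j]|$ and summing over $j$ gives

$$
\epsilon^\star(M_{k+1}-M_k)-\eta_k\langle b_k,v_k\rangle\le P(b_k,w_{k+1})-P(b_k,w_k).
$$

Lemma A.3(ii) gives $\langle a_k,v_k\rangle>0$, and hence $\langle b_k,v_k\rangle\le\langle a_k,v_k\rangle$. Using Lemma A.1(iii) and (15), we conclude that

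$$
D(w_{k+1})-D(w_k)\le P(b_{k+1},w_{k+1})-P(b_k,w_k)+4G^2\delta\eta_k+G^2\eta_k^2/2 .
$$

Summing over $k$ proves the lemma. ∎

### A.5 Proofs of Theorem 3.3(a) and Corollary 3.4

*Proof of Proposition A.2.* Lemma A.5 covers $r=2$. For $r\ne2$, take $E=D$.

If $p>1$, then (7) gives $D(w_t)-D(w_s)\le C\delta\|w_t-w_s\|_r+C\delta$, which implies (5). If $p=1$, the hypothesis forces $r=\infty$, and (5) follows from Lemma A.6.

For (6), it suffices that one of the $G$-Lipschitz functions $H,h$ grows linearly in $S_t-S_s$, up to an additive constant. This is provided by:

- inequality (8), when $p>1$ and $r>1$;
- Lemma A.3(i), when $1<p<\infty$ and $r=1$;
- Lemma A.3(ii), when $(p,r)$ is $(\infty,1)$ or $(1,\infty)$. ∎

*Proof of Theorem 3.3(a).* First suppose $1<p<\infty$ and $r\ne2$. We show that the run eventually stays away from the origin. Since it does not collapse, $\|w_t\|_r\ge R$ infinitely often for some $R>0$. Let $\rho=\gamma R/(16G)$, and choose $t_1$ with $\bar\eta_{t_1}\le\min\{\rho,\delta(\rho)\}$.

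If the norm falls below $\rho$ at some time $\ge t_1$, there are $t_1<s\le t$ with $\|w_{s-1}\|_r<\rho$, $\|w_t\|_r\ge R$, and $\|w_k\|_r\ge\rho$ for $s\le k\le t$. Then $\|w_s\|_r\le2\rho$, and Lemma A.3(i) gives

$$
H(w_t)\ge H(0)-2G\rho+\tfrac\gamma2(R-2\rho)\ge H(0)+G\rho .
$$

Any $w$ with $H(w)\ge H(0)+G\rho$ has $\|w\|_r\ge\rho$. By Lemma A.3(i) and induction, both inequalities persist after time $t$. So in every case $\|w_k\|_r\ge\rho$ for all large $k$.

For any $(p,r)$, we can now choose $t_0$ such that $\bar\eta_{t_0}\le\delta_0$ and the norm condition on windows, where required, holds from $t_0$ onward. Split $\{t_0,\dots,T-1\}$ into the consecutive, possibly empty, intervals

$$
I_n=\{k:\ 2^{-n-1}\bar\eta_{t_0}<\bar\eta_k\le2^{-n}\bar\eta_{t_0}\},\qquad n\ge0 .
$$

On $I_n$, apply (5) with $\delta=2^{-n}\bar\eta_{t_0}$. These values of $\delta$ sum to at most $2$, and $\delta\eta_k\le2\eta_k\bar\eta_k$ for $k\in I_n$. Hence

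$$
E(w_T)\le E(w_{t_0})+2C+2CV_T,
$$

so $D(w_T)=O(1+V_T)$. By (6), $\|w_T\|_r\ge\kappa S_T/2$ for large $T$. Lemma A.1(iv) now gives the margin bound in (3). The loss bound follows from $H=\gamma\|\cdot\|_r-D$ and $1+V_T=o(S_T)$. ∎

*Proof of Corollary 3.4.* If $1<p<\infty$ and $r\ne2$, take $\rho=(H(w_0)-H(0))/G>0$ and decrease $\delta_0$ so that $\delta_0\le\delta(\rho)$. As long as the steps are at most $\delta_0$, Lemma A.3(i) and induction give $H(w_k)\ge H(w_0)$ and $\|w_k\|_r\ge\rho$. Item 1 then follows from Theorem 3.3(a).

For any $(p,r)$, if $\eta_k\le\delta\le\delta_0$ for all $k<T$, Proposition A.2 gives

$$
D(w_T)\le C(1+\delta S_T),\qquad \|w_T\|_r\ge\kappa S_T-C, \tag{16}
$$

where $C$ now also depends on $w_0$. Item 2 follows from (16) with $\delta=\eta$ when $\kappa\eta T\ge2C$, and from $\gamma-\mu\le2G$ otherwise.

For item 3, set $\kappa'=\gamma\kappa/2$ and fix $\delta\le\delta_0$ with $C\delta\le\kappa'$. If all steps before $T$ are at most $\delta$, then (16) gives $H(w_T)\ge\kappa'S_T-C'$, where $C'=(1+\gamma)C$. For $\lambda\le\delta e^{-C'}/G$, it follows that

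$$
\eta_T\le\lambda Ge^{-H(w_T)}\le\delta e^{-\kappa'S_T}.
$$

By induction, this holds for all $T$. Therefore $V_T\le\delta\sum_t\eta_te^{-\kappa'S_t}\le\delta e^{\kappa'\delta}/\kappa'$.

In the other direction, $\eta_t\ge\lambda\gamma\tilde L(w_0)e^{-GS_t}$, so

$$
e^{GS_{t+1}}\ge e^{GS_t}+G\lambda\gamma\tilde L(w_0). \tag{17}
$$

Thus $S_T=\Omega(\log T)$. The schedule is vanishing, and (3) applies. ∎

## Appendix B: Failure at and above the Threshold

### B.1 Proof of Theorem 3.3(b)

In each example, $c$ is a large constant and $\sigma_t$ is a vertex of the unit $\ell_p$ ball.

**Case $(p,r)=(\infty,1)$, $\tau\ge\frac12$.** Take $z=(1,\tau,0)$, so that $\epsilon^\star=1$, $\epsilon=\tau$ and $\gamma=1-\tau$. Start at $(c,c,0)$. At a point $(c,c,x)$,

$$
g=(1-\tau,\ 0,\ -\tau\sigma[3]),\qquad \sigma[3]\in\{\pm1\},\quad \sigma[3]\,x=|x| .
$$

The third entry has the largest absolute value, strictly so if $\tau>\frac12$. Selecting it gives $w_t=(c,c,x_t)$ with $|x_t|\le1$ for all $t$. Hence $\mu(w_t)\le\gamma/2$, while $H(w_t)\ge\gamma c-1$.

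**Case $(p,r)=(1,\infty)$, $\tau\ge\frac12$.** Let $b=(\log2)/6$, $z_1=(1,1,2b)$ and $z_2=(1,1,-b)$. Then $\epsilon^\star=2$, $\epsilon=2\tau\ge1$ and $\gamma=2-\epsilon$. The first two entries of $a(w)$ equal $1$, and the third has the sign of $2-w[3]$. Start at $(c,c,2)$ with $c>3$, and consider the set

$$
w[1]+w[2]=2c,\qquad |w[1]-w[2]|\le2,\qquad 1\le w[3]\le3 .
$$

On this set $\sigma=e_j$, where $j\in\{1,2\}$ indexes a largest coordinate. Since $g[j]=1-\epsilon\le0$, we may take $v[j]=-1$, and this is forced if $\tau>\frac12$. The other of the first two coordinates increases by $\eta_t$. The third coordinate moves by at most $1$, toward $2$ unless it already equals $2$. So the set is invariant. On it,

$$
\mu(w)=\frac{2c-b\,w[3]}{\|w\|_\infty}-\epsilon\le\gamma-\frac bc,\qquad H(w)\ge\gamma c-O(1).
$$

**Case $p=1$, $1<r<\infty$, $r\ne2$.** Let $\beta=r^\star-1\ne1$ and $\phi(x)=\mathrm{sign}(x)|x|^\beta$, applied entrywise to vectors. Take $z=(1,1,b)$, so that $\epsilon=\tau(2+b)$, and put $\nu=(1+\phi(1-\epsilon))/2$. Since $2\tau<2$, we can choose $b>0$ small enough that

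$$
b<1-\epsilon/2\qquad\text{and}\qquad\phi(b)<\nu .
$$

Start at $(c,c,0)$. While $|w[3]|<(w[1]+w[2])/2$, the attack acts on the larger of the first two coordinates. So $g$ is $(1-\epsilon,1,b)$ or $(1,1-\epsilon,b)$. These vectors have the same dual norm, and thus $v=\zeta\phi(g)$ for a fixed $\zeta>0$. Each step moves $w[1]-w[2]$ by at most $2$, toward zero unless it is already zero. By induction, the condition on $w[3]$ persists and

$$
\frac{w_t[1]+w_t[2]}2=c+\zeta\nu S_t,\qquad w_t[3]=\zeta\phi(b)S_t,\qquad |w_t[1]-w_t[2]|\le2 .
$$

Consequently $H(w_t)\ge(2-\epsilon)(c+\zeta\nu S_t)-\epsilon$, and $\mu(w_t)\to\mu(\bar w)$ for $\bar w=(\nu,\nu,\phi(b))$.

Let $g^\star=(1-\frac\epsilon2,1-\frac\epsilon2,b)$. For $w=(x,x,y)$ with $0<y\le x$, we have $\mu(w)=\langle g^\star,w\rangle/\|w\|_r$. Both $\bar w$ and $\phi(g^\star)$ have this form, so Hölder's inequality gives

$$
\mu(\bar w)\le\|g^\star\|_{r^\star}=\mu(\phi(g^\star))\le\gamma .
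$$

The first inequality is strict unless $\nu=\phi(1-\epsilon/2)$. With $x=1-\epsilon\in(-1,1)$, that equality reads

$$
\frac{1+\phi(x)}2=\Big(\frac{1+x}2\Big)^{\beta}.
$$

For $x\ge0$, it fails by strict convexity or strict concavity of $x^\beta$. For $x<0$, the number $(1+x)/2$ lies strictly between the two sides. Hence $\mu(\bar w)<\gamma$.

**Case $(p,r)=(1,1)$.** Take $z=(1,1,b)$ with $b=1-\tau$, so that $\epsilon=\tau(3-\tau)\in(0,2)$. Start at $(c,c,0)$. Again $g$ is $(1-\epsilon,1,b)$ or $(1,1-\epsilon,b)$, and its entry equal to $1$ is strictly the largest in absolute value. The algorithm therefore always increases the smaller of the first two coordinates. So $w_t[3]=0$, $|w_t[1]-w_t[2]|\le1$, $H(w_t)\ge(2-\epsilon)c-\epsilon$, and $\mu(w_t)\to1-\epsilon/2$. However,

$$
\gamma\ge\mu\big((1,1,1)\big)=\frac{2+b-\epsilon}3=1-\frac\epsilon2+\frac{\tau(1-\tau)}6 .
$$

In all four cases, taking $c$ large gives $H(w_t)\ge\log2$ for all $t$, uniformly over the step sizes. ∎

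**Remark B.1.** The examples also defeat unnormalized steepest descent with any learning rate $\lambda\le1/G$. Its steps are at most $1$ by induction, and $S_T\to\infty$ by (17).

For $\tau>\theta(p,r)$, the failures do not rely on tie-breaking. Fix the schedule in advance. The dynamics above are the same for all nearby initializations. A tie requires one of $w[3]$, $w[3]-2$ or $w[1]-w[2]$, depending on the case, to vanish. Before the first tie, each relevant quantity changes by a fixed multiple of $\pm\eta_t$, so only countably many of its initial values lead to a tie. Hence from almost every nearby initialization, the run is unique and misses the maximum margin. Lai et al. (2026) use the same counting argument.

### B.2 Proof of Proposition 4.1

(a) For all large $s$ and all $t\ge s$, inequality (7) gives

$$
H(w_t)-H(w_s)\ge(\gamma-C\bar\eta_s)\|w_t-w_s\|_1-C\bar\eta_s. \tag{18}
$$

Thus $\liminf_tH(w_t)\ge H(w_s)-C\bar\eta_s$ for all large $s$, and $H(w_t)$ has a limit in $(-\infty,\infty]$. If the limit is finite, (18) shows that $(w_t)$ is Cauchy. Otherwise $\tilde L(w_t)\to0$ and $\|w_t\|_1\to\infty$. Dividing (18) by $\|w_t\|_1$ then gives $\liminf_t\mu(w_t)\ge\gamma-C\bar\eta_s$, and we let $s\to\infty$.

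(b) Here $\gamma=1-\epsilon$ and

$$
a(w)=(1+\pi,\ \epsilon,\ 4\pi),\qquad \pi=\frac1{1+e^{w[1]+4w[3]}}.
$$

At the origin, $g=(\frac32,\epsilon,2)$, so the first step updates coordinate 3. By the assumption on the steps, $w_t[3]\ne0$ for all $t\ge1$.

*Coordinate 1 stays bounded.* We always have $g[1]>0$, so $w[1]$ is nondecreasing. When $w[1]>0$, we have $g[1]=1-\epsilon+\pi$. If $w[3]<0$, this is less than $g[3]=\epsilon+4\pi$. If $w[3]>0$, then $|g[3]|\ge\epsilon-4\pi$, so selecting coordinate 1 requires $2\epsilon-1\le5\pi\le5e^{-w[1]}$. Hence, for all $t$,

$$
w_t[1]\le W:=1+\log\frac5{2\epsilon-1}.
$$

*Coordinate 2 is selected exactly once.* We have $g[2]=\epsilon$ before its first selection and $g[2]=0$ afterwards. Since $\|g\|_\infty\ge\gamma$, it is selected at most once. Suppose it is never selected. Then every selected entry has absolute value at least $\epsilon$. While $w[3]>0$, we have $g[3]=4\pi-\epsilon>-\epsilon$. So $w[3]$ never decreases, and after the first step it increases only when $\epsilon\le2\pi\le2e^{-4w[3]}$. This makes $S_t=w_t[1]+w_t[3]$ bounded, a contradiction. Therefore $w_t[2]$ eventually equals a constant $c>0$.

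Finally, $\langle w_t,z_1\rangle-\epsilon\|w_t\|_1\le\gamma\,w_t[1]$ for all $t$. It follows that $\tilde L(w_t)\ge e^{-\gamma W}$, and that eventually $\mu(w_t)\le\gamma W/(W+c)<\gamma$. ∎

## Appendix C: Robust ERM with the One-Step Attack

We prove Theorem 4.2. Lemma A.1 holds, with the same proof, for $K=Z+U$ and the norm $\|\cdot\|$; its statement about $\epsilon^\star$ is not needed. Define

$$
H_\alpha(w)=h(w)-\max_{\xi\in U}\Big\{\langle\xi,w\rangle-\frac{\|\xi\|_2^2}{2\alpha}\Big\},
$$

so that $H\le H_\alpha\le H+R_U^2/(2\alpha)$. The unique maximizer is $\Pi_U(\alpha w)$, which is $\alpha$-Lipschitz in $w$ for the Euclidean norm. Therefore

$$
\nabla H_\alpha(w)=a(w)-\Pi_U(\alpha w)\in K .
$$

Since $U=-U$, the points (4) satisfy $y_ix_i'=z_i-\Pi_U(\alpha w_t)$. The shift is the same for every $i$, so the negative gradient of their exponential loss at $w_t$ is a positive multiple of $\nabla H_\alpha(w_t)$. The algorithm is thus normalized steepest ascent on $H_\alpha$. Lemma A.1(ii) and (iii) give

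$$
H_\alpha(w_{t+1})\ge H_\alpha(w_t)+\gamma\eta_t-\tfrac12(G^2+\alpha R_0^2)\eta_t^2 .
$$

Let $N_T\ge0$ denote the expression in parentheses in the theorem. Summing over $t$ and returning to $H$, we get

$$
\mu(w_T)\|w_T\|\ge H(w_T)\ge\gamma(\|w_0\|+S_T)-N_T .
$$

If $N_T<\gamma S_T$, the right-hand side is positive. Since $\|w_T\|\le\|w_0\|+S_T$, we conclude that $\mu(w_T)\ge\gamma-N_T/S_T$. ∎
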